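# log T vs √(log T): The Regret of Max-Min Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galichet, Sebag and Teytaud proved a regret bound of order $(K/A)\log T$ for the MIN algorithm, where $K$ is the number of arms and $A$ bounds from below the mass of each arm near its essential infimum. This paper determines how far that bound can be lowered when a decision involves several arms, all of which are observed. At horizons polynomial in $K$ it cannot be improved, even for choosing a fixed number of independent arms. At longer horizons, a regularized version of MIN achieves regret of order $(K/A)\sqrt{\log K\,\log AT}$. A lower bound matches this rate within a factor $O(\sqrt{\log\log AT})$ as long as $\log AT\le K^{1/6}$. MIN itself misses the improvement: its worst-case regret stays of order $(K/A)\log AT$ up to horizons exponential in $K$.

## 1 Introduction

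A risk-averse agent facing a multi-armed bandit may rank the arms by their worst outcome. The MIN algorithm of Galichet, Sebag and Teytaud (2013), hereafter GST, does so by playing the arm whose smallest observed reward is largest. When every arm has enough mass near its essential infimum, $n$ samples locate this infimum within about $1/n$. GST deduce a logarithmic regret bound that does not deteriorate as the margins vanish.

This paper asks whether the logarithm is needed. With one arm per round it is not, for an elementary reason: a single low reward disqualifies a poor arm forever. GST also call for an extension to structured and sequential decisions. There a decision is a *plan* made of several arms, such as the steps of a schedule or the power plants committed for a day. The same arm then takes part in comparisons at many levels of precision, and no single reward settles them all.

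The GST bound extends to plans, and how far it can be improved depends on the horizon. Section 3 presents B-MIN, which stabilizes MIN with a logarithmic barrier. Its analysis replaces $\log T$ by the geometric mean of $\log T$ and $\log K$ (section 4). Three constructions follow (section 5). The first shows that no algorithm improves on $\log T$ at polynomial horizons. The second, which is the main result, shows that the geometric mean is optimal up to a doubly logarithmic factor at much longer horizons. The third shows that MIN pays the full logarithm. Section 6 gathers these bounds and lists what remains open.

## 2 State of the art

This section fixes the setting and relates it to earlier work.

### 2.1 Formal background

There are $K\ge2$ arms and a known nonempty family $\mathcal S\subseteq\{0,1\}^K$ of plans, identified with sets of arms. The reward vectors $X_1,X_2,\ldots\in[0,1]^K$ are i.i.d., and their coordinates may be dependent. In round $t$ the learner selects $S_t\in\mathcal S$ and observes $X_{t,e}$ for all $e\in S_t$ (semi-bandit feedback).

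Let $a_e$ and $\mu_e$ be the essential infimum and the mean of arm $e$. The lower-tail assumption of GST is that, for some $A\in(0,1]$,
$$\mathbb P(X_{t,e}\le a_e+u)\ge Au\qquad\text{for all } e \text{ and all } u\in[0,1].\tag{1}$$

Plan $S$ guarantees the reward $a\cdot S$. This is the essential infimum of its total reward for independent arms, and also in every construction below. The min-related margin and the regret are
$$\Delta(x)=a^*-a\cdot x,\qquad \mathcal R_T=\sum_{t\le T}\Delta(S_t),\qquad\text{where } a^*=\max_{S\in\mathcal S}a\cdot S .$$
The mean-related margin $\Delta_\mu$ and the mean-related regret are defined likewise from $\mu$. GST (their Proposition 4.4) further assume
$$\Delta_\mu(S)\le\Delta(S)\qquad\text{for all }S\in\mathcal S.\tag{2}$$
Under (2), every upper bound on $\mathcal R_T$ also bounds the mean-related regret. The upper bounds below use only (1), while all the constructions satisfy both (1) and (2).

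Throughout, $AT\ge3$ and
$$\ell=\log(AT).$$
The symbols $c,C,K_0$ denote positive universal constants, which have not been optimized.

### 2.2 Related work

GST treat plans consisting of one arm and give no lower bound. Later work mostly concerns their other criterion, the conditional value at risk at a level $\alpha>0$. Baudry et al. (2021) obtain asymptotically optimal algorithms for it. Wang et al. (2023) show that its minimax regret is $\sqrt{KT/\alpha}$ up to logarithms, which becomes vacuous in the max-min limit $\alpha\to0$.

Du et al. (2023) study that limit in Markov decision processes with deterministic rewards and unknown transitions, and obtain regret bounded by a problem-dependent constant. Estimation at rate $1/n$ from a jump in the noise density was already used for bandits by Kleinberg et al. (2008).

For risk-neutral semi-bandits with plans of size $p$, the minimax regret is of order $\sqrt{pKT}$ (Audibert et al., 2014). Logarithmic bounds carry an inverse margin (Kveton et al., 2015). As here, the corresponding worst cases use dependent arms. To the best of our knowledge, neither a lower bound for general plans under (1) nor an improvement on the logarithmic rate was known.

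Several tools are borrowed. Optimizing a regularized score over the convex hull of the plans is standard (Audibert et al., 2014; Zimmert et al., 2019), and so is the logarithmic barrier (Foster et al., 2016; Wei and Luo, 2018). Treating each level of precision as one step of a game, and forcing moves along orthogonal directions, was suggested by nested convex body chasing (Bubeck et al., 2020).

Besides the Hoeffding and Chernoff inequalities, one outside result is used, and only for the horizon-free bound on MIN. It is due to Goemans (Radzik, 1998; see Dadush et al., 2020, Lemma 3.5): *if $a\in\mathbb R_+^K$ and $v_1,\dots,v_r\in\{-1,0,1\}^K$ satisfy $0<a\cdot v_{i+1}\le\frac12\,a\cdot v_i$ for all $i<r$, then $r=O(K\log K)$.*

## 3 Overview of B-MIN

This section describes MIN for plans and its barrier version, B-MIN.

Let $m_{t,e}$ be the smallest reward observed from arm $e$ before round $t$, or $1$ if there is none. The error $z_t=m_t-a$ has entries in $[0,1]$ and is non-increasing in $t$. MIN selects any plan maximizing $m_t\cdot S$.

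B-MIN divides time into blocks $I_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$. In round $t\in I_j$ it computes
$$x_t=\operatorname*{argmax}_{x\in\operatorname{conv}\mathcal S}\Big\{2^j\,m_t\cdot x+\lambda\sum_e\log(x_e+\gamma)\Big\}\tag{3}$$
and draws a plan $S_t$ with expectation $x_t$. Its parameters are
$$\gamma=\frac1{40K\ell},\qquad \lambda=\frac9A\sqrt{\frac{\ell}{\log(1/\gamma)}}.$$
With $y_{t,e}=x_{t,e}+\gamma$, the first-order condition for (3) reads
$$2^j\,m_t\cdot(x-x_t)\le\lambda\sum_e\Big(1-\frac{x_e+\gamma}{y_{t,e}}\Big)\qquad\text{for all }x\in\operatorname{conv}\mathcal S.\tag{4}$$

The intuition is as follows. Each time the number of rounds doubles, estimation errors can cost MIN about $1/A$ per arm. The barrier limits how far these errors move the decision, which lowers the cost to about $1/(A^2\lambda)$. Its own bias costs about $\lambda\log(1/\gamma)$ per arm over the whole run, rather than once per doubling. The shift $\gamma$ allows useless arms to be dropped entirely.

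## 4 Analysis

The upper bounds rely on three lemmas. The first controls the estimation errors of any algorithm. The other two are deterministic statements about B-MIN, covering the rounds before and after an arm becomes rarely played.

For any algorithm, let $x_{t,e}$ be the probability that $e\in S_t$ given the past. For a horizon $N\ge T$, define
$$W_e(u)=\sum_{t\le N}x_{t,e}\mathbb 1\{z_{t,e}>u\},\qquad M_{t,e}=\frac1A+\sum_{s\le t}x_{s,e},$$
$$Z=\sum_e\sum_{t\le N}z_{t,e}\,x_{t,e},\qquad Q=\sum_e\sum_{t\le N}z_{t,e}^2\,x_{t,e}\,M_{t,e}.$$

**Lemma 4.1.** *Under (1), for every $u>0$,*
$$\mathbb E W_e(u)\le\frac1{Au},\qquad \mathbb EZ\le\frac KA(1+\log AN),\qquad \mathbb EQ\le\frac K{A^2}(3+4\log AN).$$

*Proof.* Since $W_e(u)=0$ for $u\ge1$, let $u<1$, and put $w_t=x_{t,e}\mathbb 1\{z_{t,e}>u\}$. Given the past, the error of arm $e$ falls from above $u$ to at most $u$ in round $t$ with probability at least $Au\,w_t$. This happens at most once. Hence $\sum_{t\ge s}w_t$ has conditional expectation at most $1/(Au)$ at the start of any round $s$.

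Taking $s=1$ gives the first bound. As $W_e(u)^2\le2\sum_sw_s\sum_{t\ge s}w_t$, it also follows that $\mathbb EW_e(u)^2\le2/(Au)^2$.

If $z_{t,e}>u$, then $M_{t,e}\le1/A+W_e(u)$ by monotonicity of the error. Therefore
$$Z=\sum_e\int_0^1W_e(u)\,du,\qquad Q\le\sum_e\int_0^12u\Big(\frac{W_e(u)}A+W_e(u)^2\Big)du .$$
The claims follow from the two moment bounds, using $W_e(u)\le N$ for $u\le1/(AN)$. ∎

From now on, let $J$ be such that $T\in I_J$, and let B-MIN run until $N=2^{J+1}-1<2T$. Let $\tau_e$ be the first round with $x_{t,e}<\gamma$, or $\infty$ if there is none, and set
$$Z'=\sum_e\sum_{\tau_e\le t\le N}z_{t,e}\,x_{t,e}.$$
The main step compares each block with the next one, rather than with an optimal plan.

**Lemma 4.2.** *Every run of B-MIN satisfies*
$$\frac12\sum_{t\le N}\Delta(x_t)\le\frac32\lambda K\log\frac1\gamma+\frac{16Q}\lambda+Z'.$$

*Proof.* For $s\in I_{J+1}$, define $x_s$ to be an optimal plan and $y_{s,e}=x_{s,e}+\gamma$. For $j\le J$, $t\in I_j$ and $s\in I_{j+1}$, put
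$$r_e=\frac{y_{s,e}}{y_{t,e}},\qquad \xi_{t,e}=2^jz_{t,e}\,y_{t,e}.$$
Since $a=m_t-z_t$, (4) gives
$$2^j\big(\Delta(x_t)-\Delta(x_s)\big)\le\sum_e(\lambda+\xi_{t,e})(1-r_e).$$

For all $r>0$, one has $1-r\le-\log r-\frac12(1-r)_+^2-\frac12(r-2)_+$. Moreover $\xi_{t,e}(1-r_e)=2^jz_{t,e}(x_{t,e}-x_{s,e})$, so that
$$\xi_{t,e}(1-r_e)-\frac\lambda2(1-r_e)_+^2\le f_{t,e}:=\min\Big\{\frac{\xi_{t,e}^2}{2\lambda},\ 2^jz_{t,e}x_{t,e}\Big\}.$$
Consequently
$$2^j\big(\Delta(x_t)-\Delta(x_s)\big)\le\sum_e\Big(\lambda\log\frac{y_{t,e}}{y_{s,e}}+f_{t,e}-\frac\lambda2(r_e-2)_+\Big).\tag{5}$$

Average (5) over $t\in I_j$ and $s\in I_{j+1}$, then sum over $0\le j\le J$.

- With $R_j=\sum_{t\in I_j}\Delta(x_t)$, the left side becomes $\sum_j(R_j-\frac12R_{j+1})$. This is at least $\frac12\sum_jR_j$, because $R_{J+1}=0$.
- The logarithms telescope to at most $\lambda K\log\frac{1+\gamma}\gamma\le\frac32\lambda K\log\frac1\gamma$.
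- Let $\rho_{s,e}$ be $y_{s,e}$ divided by the average of $y_{\cdot,e}$ over the preceding block, with $\rho_{1,e}=1$. By Jensen's inequality, the average over $t$ of $(r_e-2)_+$ is at least $(\rho_{s,e}-2)_+$.

Dropping the non-positive terms with $s\in I_{J+1}$ leaves
$$\frac12\sum_{t\le N}\Delta(x_t)\le\frac32\lambda K\log\frac1\gamma+\sum_e\sum_{j\le J}\sum_{t\in I_j}2^{-j}\Big(f_{t,e}-\frac\lambda2(\rho_{t,e}-2)_+\Big).$$

The terms with $t\ge\tau_e$ sum to at most $Z'$. Consider a term with $t<\tau_e$, omit its indices, and put $v=\xi/\rho$. As $y_{s,e}\le2x_{s,e}$ for all $s\le t$, one has $2^{-j}\xi\le2zx$ and $v\le4zM$.

If $\rho\le4$, then $f\le\xi^2/(2\lambda)\le2\xi v/\lambda$. If $\rho>4$, then $f\le\xi=\rho v$ gives
$$f-\frac\lambda2(\rho-2)\le\rho\Big(v-\frac\lambda4\Big)\le\frac{\rho v^2}\lambda=\frac{\xi v}\lambda .$$
In both cases the term is at most $16z^2xM/\lambda$, and these bounds sum to at most $16Q/\lambda$. ∎

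It remains to control $Z'$. Unless the errors are unusually large, an arm that becomes rarely played is soon abandoned.

**Lemma 4.3.** *Every run of B-MIN satisfies $Z'\le Q/\lambda+\frac12\lambda K\log(1/\gamma)$.*

*Proof.* Note that $x_{t,e}/M_{t,e}\le\log(M_{t,e}/M_{t-1,e})$. The Cauchy–Schwarz inequality thus gives $Z^2\le QK\log(1+AN)\le2K\ell Q$. If $Z>\lambda/(16\gamma)$, then $Z'\le Z\le16\gamma Z^2/\lambda\le Q/\lambda$, as required.

Assume now that $Z\le\lambda/(16\gamma)$. Fix an arm $e$ that lies in some plan and has $\tau=\tau_e\in I_j$ finite; other arms contribute nothing to $Z'$. Let
$$V_t=\max_Sm_t\cdot S\ge a^*,\qquad V_{t,e}=\max_{S\ni e}m_t\cdot S.$$
Both are non-increasing in $t$. By (4), $V_s\le a^*+z_s\cdot x_s+2\lambda K/s$ for every $s$. Averaging over $\tau/2<s\le\tau$ yields
$$V_\tau\le a^*+2^{-j}(2Z+4\lambda K).$$
Since $y_{\tau,e}<2\gamma$, applying (4) to the plans containing $e$ yields
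$$V_{\tau,e}\le V_\tau+2^{-j}\lambda\Big(K-\frac1{2\gamma}\Big).$$
Both $2Z$ and $5\lambda K$ are at most $\lambda/(8\gamma)$. Hence
$$V_{\tau,e}\le a^*-\frac\lambda{4\gamma\tau}.\tag{6}$$

Suppose that $x_{t,e}>0$ for some $t\ge\tau$. A plan containing $e$ then has positive weight in a decomposition of $x_t$. This plan maximizes the scalar product with the gradient of (3) at $x_t$. The barrier contributes between $0$ and $\lambda K/\gamma$ to this product for any plan, so $V_{t,e}\ge V_t-2\lambda K/(\gamma t)$. Together with (6), this forces $t\le8K\tau$.

As $M_{\tau-1,e}\ge1+\gamma(\tau-1)\ge\gamma\tau$, it follows that
$$\sum_{\tau\le t\le N}\frac{x_{t,e}}{M_{t,e}}\le\log\Big(1+\frac{8K}\gamma\Big)\le2\log\frac1\gamma .$$
Summing the inequality $zx\le z^2xM/\lambda+\lambda x/(4M)$ over $e$ and $t\ge\tau_e$ completes the proof. ∎

The first lemma is enough to extend the GST bound to plans.

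**Proposition 4.4.** *Under (1), for every family of plans, MIN satisfies*
$$\mathbb E\mathcal R_T\le\frac KA\min\{1+\ell,\ CK\log^2K\}.$$

*Proof.* Since $m_t\cdot S_t\ge a^*$, one has $\Delta(S_t)\le z_t\cdot S_t$. Lemma 4.1 with $N=T$ gives the first bound.

For the second, let $U$ be the union of the intervals $[\delta/2K,\delta]$ over all positive margins $\delta$ of plans. With $\delta=\Delta(S_t)$, the inequality $\delta\le\sum_{e\in S_t}\min(z_{t,e},\delta)$ implies
$$\Delta(S_t)\le2\sum_{e\in S_t}\int_U\mathbb 1\{z_{t,e}>u\}\,du.$$
By Lemma 4.1, $\mathbb E\mathcal R_T\le(2K/A)\int_Udu/u$.

Let $\delta_1$ be the largest margin, and $\delta_{i+1}$ the largest positive margin not exceeding $\delta_i/2$. By Goemans' lemma this sequence has $O(K\log K)$ terms. The intervals $[\delta_i/4K,\delta_i]$ cover $U$, so the integral is $O(K\log^2K)$. ∎

The three lemmas together give the improved rate.

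**Proposition 4.5.** *Under (1), for every family of plans, B-MIN satisfies*
$$\mathbb E\mathcal R_T\le74\,\frac KA\sqrt{\ell\,\log(40K\ell)} .$$

*Proof.* By Lemmas 4.2 and 4.3,
$$\mathbb E\mathcal R_T\le\mathbb E\sum_{t\le N}\Delta(x_t)\le4\lambda K\log\frac1\gamma+\frac{34\,\mathbb EQ}\lambda .$$
Lemma 4.1 with $N<2T$ gives $\mathbb EQ\le10K\ell/A^2$. Substituting $\lambda$ yields the claim. ∎

**Remark.** If all plans are single arms, MIN plays an arm only while its error is at least its margin. Lemma 4.1 then bounds the regret by $(K-1)/A$. Growth with the horizon thus comes from combining arms.

## 5 Lower bounds

This section shows how little room the above bounds leave. A random problem generator is defined first (section 5.1). It is applied to independent arms (section 5.2), then to long horizons (section 5.3). A separate problem defeats MIN (section 5.4). Arms left unused by a construction are constant and belong to no plan.

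### 5.1 Problem generator

A *cell* is a group of $k$ arms whose infima are disclosed one digit at a time. It is specified by an integer $J$, vectors $g_j,h_j\in\{-1,0,1\}^k$ and probabilities $\pi_j$, for $1\le j\le J$, with $\sum_j\pi_j\le\frac12$. Put
$$\epsilon_j=4^{-j}/64,\qquad q_j=A\,4^{-j}.$$

Each cell has a hidden *type* $\theta\in\{1,\dots,J,\infty\}$, with $\mathbb P(\theta=j)=\pi_j$, and hidden uniform signs $\sigma_1,\dots,\sigma_J$. All of these are drawn independently, once, before the first round. They define
$$d_j=\sigma_jh_j+\mathbb 1\{\theta=j\}\,g_j,\qquad a=\tfrac14\mathbf 1+\sum_{j=1}^J\epsilon_jd_j .$$

In every round, each cell independently draws a fair coin and a *level* $G\in\{0,\dots,J\}$, with $\mathbb P(G\ge j)=q_j$ for $j\ge1$. Its reward vector is
$$X=\begin{cases}\frac14\mathbf 1+\sum_{j\le G}\epsilon_jd_j+2\sum_{G<j\le J}\epsilon_j\mathbf 1&\text{on heads,}\\[2pt] \frac12\mathbf 1+\kappa_Gd_G&\text{on tails,}\end{cases}$$
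where $\kappa_0d_0=0$ and $\kappa_j=(2A-q_j)\epsilon_j/\mathbb P(G=j)$.

**Lemma 5.1.** *For all values of the hidden variables, the rewards lie in $[0,1]$, have essential infima $a$, and satisfy (1). If all plans have the same size, then $\Delta_\mu=A\Delta$, so that (2) holds.*

*Proof.* The entries of $d_j$ lie in $[-2,2]$. Thus the entries of $a$ are within $1/96$ of $1/4$. Since $\mathbb P(G=j)\ge\frac34q_j$, one has $0\le\kappa_j\le1/24$. On heads, $0\le X-a\le2\epsilon_G$ entrywise, with $X=a$ if $G=J$. In all cases $0\le X-a\le\frac12$.

This proves (1) for $u\ge\frac12$. The event of heads proves it for $2\epsilon_0\le u<\frac12$. For $u<2\epsilon_0$, take the largest $j\le J$ with $u<2\epsilon_{j-1}$. Heads together with $G\ge j$ implies $X-a\le u$, and has probability $q_j/2=8A\epsilon_{j-1}\ge Au$.

Finally, the coefficient of $d_j$ in $\mathbb EX$ is $\frac12q_j\epsilon_j+\frac12\mathbb P(G=j)\kappa_j=A\epsilon_j$. Hence $\mu-Aa$ takes one value on all arms of all cells. ∎

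Whenever the learner plays some arms of a cell, let it be told the coin, the level $G$, and $(\sigma_j,\mathbb 1\{\theta=j\})$ for all $j\le G$. These data determine the rewards, so a lower bound for this better informed learner applies to the original one. In sections 5.2 and 5.3, expectations also average over the hidden variables. A lower bound on this average holds for at least one of their values.

The *depth* of a cell is the largest level disclosed so far, initially $0$. Given a deadline $T_j$, a *$j$-probe* is a play, in a round $t\le T_j$, of a cell with depth less than $j$ and type at least $j$. Let $N_j$ count the $j$-probes.

**Lemma 5.2.** *(i) Given the past, the sign $\sigma_j$ of a cell of depth less than $j$ is uniform. (ii) Among any $r$ cells chosen by the learner in a round $t\le T_j$, the expected number of type $j$ is at most $2\pi_j(r+q_j\mathbb EN_j)$.*

*Proof.* Levels and coins are independent of the hidden variables. Given the past, the hidden variables of a cell therefore follow their prior conditioned on the disclosed values. This proves (i). Since $\mathbb P(\theta\ge j)\ge\frac12$, it also shows that at depth less than $j$,
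$$\mathbb P(\theta=j\mid\text{past})\le2\pi_j\,\mathbb P(\theta\ge j\mid\text{past}).$$

Each play has level at least $j$ with probability $q_j$. The expected number of type-$j$ cells reaching depth at least $j$ by round $T_j$ is thus at most $2\pi_jq_j\mathbb EN_j$. Each chosen cell of smaller depth has type $j$ with conditional probability at most $2\pi_j$. Adding the two contributions gives (ii). ∎

### 5.2 Proof of concept

The logarithm is already necessary for the simplest plans. Good arms, once found, fill up the plan, and the ever fewer remaining places must search a constant fraction of all arms again at each new precision.

**Proposition 5.3.** *Let $K\ge K_0$ and $\ell\ge3$, and let $\mathcal S$ consist of all sets of $p=\lfloor K/3\rfloor$ arms. For every algorithm there is a problem with independent arms, satisfying (1) and $\Delta_\mu=A\Delta$, on which*
$$\mathbb E\mathcal R_T\ge c\,\frac KA\min\{\ell,\log K\}.$$

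*Proof.* Use $K$ cells with $k=1$, $g_j=1$, $h_j=0$ and $\pi_j=4^{-j}$. Let
$$J=\Big\lfloor\tfrac13\min\{\ell,\tfrac12\log K\}\Big\rfloor,\qquad T_j=\Big\lfloor\frac1{16\pi_jq_j}\Big\rfloor\ge\frac1{32\pi_jq_j}.$$
Then $16^J\le\min\{AT,\sqrt K\}$ and $T_J\le T$.

In each of the first $T_J$ rounds, charge $\epsilon_j$ for every unplayed arm of finite type $j$, and let $\Lambda$ be the total charge. Let $\Omega$ be the event that at most $p$ arms have finite type. On $\Omega$, one has $\mathcal R_{T_J}=\Lambda$.

Let $U_j$ count the unplayed arms of type at most $j$, summed over the rounds $t\le T_j$. Then $\Lambda\ge\frac34\sum_j\epsilon_jU_j$.

The number of played arms of type at least $j$ equals $p$, minus the number of arms of type below $j$, plus the number of unplayed arms of type below $j$. Taking expectations gives $\mathbb EN_j\le\frac43K\pi_jT_j+\mathbb EU_j$. By Lemma 5.2(ii),
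$$\mathbb EU_j\ge T_j\Big(K\pi_j-\tfrac23K\pi_j-2\pi_jq_j\mathbb EN_j\Big)\ge\tfrac16K\pi_jT_j-\tfrac18\mathbb EU_j .$$
Hence $\mathbb EU_j\ge K/(216q_j)$, and $\mathbb E\Lambda\ge JK/(18432A)$.

Hoeffding's inequality gives $\mathbb P(\Omega^c)\le\exp(-2K\,16^{-J}/9)\le\exp(-2\sqrt K/9)$, while $\Lambda\le K^{3/2}/A$. For large $K$, the event $\Omega^c$ thus accounts for less than half of $\mathbb E\Lambda$. ∎

### 5.3 Long horizons

The above construction runs out of places after about $\log K$ digits. To go further, the learner is made to pay for searching: in every cell it visits, it must bet on $D$ hidden signs at once. The next lemma shows that each bet can have a stake of order $k/\sqrt D$ while leaving all other digits unaffected.

Let $D\ge2$ be even, let $L\ge1$, and put $J=DL$ and $b=D+1$. Index $j$ belongs to *stage* $\lceil j/D\rceil$, and $B(j)$ is the set of the $D$ indices of that stage.

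**Lemma 5.4.** *Let $k=128J^3$. There are vectors $g_i,h_i\in\{-1,0,1\}^k$ for $i\le J$, a number $\beta\ge k/(23\sqrt D)$, and sets $P_{j,s}\in\{0,1\}^k$ of equal size for $j\le J$ and $s\in\{\pm1\}^{B(j)}$, such that*
$$g_i\cdot P_{j,s}=\beta\,\mathbb 1\{i=j\},\qquad h_i\cdot P_{j,s}=\begin{cases}\beta s_i&\text{if }i\in B(j),\\0&\text{otherwise.}\end{cases}$$

*Proof.* On the first $k_0=16J^3$ coordinates, draw all entries of the $g_i$ and $h_i$ as independent uniform signs. Put coordinate $e$ in $P_{j,s}$ when $g_{j,e}+\sum_{i\in B(j)}s_ih_{i,e}>0$. The required identities then hold in expectation, with $\beta$ replaced by
$$\beta_0=\frac{k_0}2\binom D{D/2}2^{-D}\ge\frac{k_0}{2\sqrt{2D}}\ge\frac k{23\sqrt D}.$$

There are $2J^22^D$ identities. By Hoeffding's inequality, each is off by $16J^2$ or more with probability at most $2e^{-8J}$. Some outcome therefore has all errors below $16J^2$. Take $\beta=\lceil\beta_0\rceil$, so that the errors become integers of absolute value at most $16J^2$.

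For each of the $2J$ vectors, add $16J^2$ coordinates where it equals $+1$ and $16J^2$ where it equals $-1$, the other vectors being zero there. Each $P_{j,s}$ can now be completed so as to cancel its errors exactly, and then has at most $48J^3$ elements. Finally, add $48J^3$ coordinates where all vectors vanish, and use them to equalize the sizes. The total is $(16+64+48)J^3=k$. ∎

**Proposition 5.5.** *Let $K\ge K_0$ and $6\le\ell\le K^{1/6}$. There is a family of plans such that, for every algorithm, some problem satisfying (1) and $\Delta_\mu=A\Delta$ has*
$$\mathbb E\mathcal R_T\ge c\,\frac KA\min\left\{\ell,\ \sqrt{\frac{\ell\,\log K}{\log(2+\ell/\log K)}}\right\}.$$

*Proof.* The first four steps show that
$$8^J\le AT\quad\text{and}\quad10240\,J^4b^L\le K\qquad\Longrightarrow\qquad\mathbb E\mathcal R_T\ge c\,\frac KA\,L\sqrt D.\tag{7}$$

*Step 1: the plans.* Use $n$ cells with the vectors of Lemma 5.4 and $\pi_j=\frac12b^{-\lceil j/D\rceil}$. These probabilities sum to at most $\frac12$. Let $n$ be the largest multiple of $4b^L$ with $nk\le K$. Then $n\ge80Jb^L$ and $nk\ge K/2$.

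There are $n_j=n\pi_j/2$ *slots* of type $j$, hence at most $n/4$ slots in all. A plan assigns distinct cells to the slots. It also gives each slot of type $j$ a sign vector $s\in\{\pm1\}^{B(j)}$, and plays $P_{j,s}$ in the cell of that slot. All plans have the same size, so Lemma 5.1 applies.

By Lemma 5.4, such a slot falls short of its largest possible value by
$$\beta\epsilon_j\mathbb 1\{\theta\ne j\}+2\beta\sum_{i\in B(j)}\epsilon_i\mathbb 1\{s_i\ne\sigma_i\}.\tag{8}$$
Call the slot *misplaced* if $\theta\ne j$. Set
$$T_j=\Big\lfloor\frac1{4\pi_jq_j}\Big\rfloor\ge\frac1{5\pi_jq_j}.$$
Since $b^L\le2^J$, one has $T_j\le T_J\le8^J/A\le T$.

Let $\Lambda_1$ and $\Lambda_2$ be the totals of the two terms of (8) over all slots and the first $T_J$ rounds, and let $\Lambda=\Lambda_1+\Lambda_2$. Let $\Omega$ be the event that, for every $j$, at least $n_j$ cells have type $j$. On $\Omega$ some plan makes (8) vanish in every slot, so $\mathcal R_{T_J}=\Lambda$.

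*Step 2: one digit.* Fix $j$. Let $U_j$ count the misplaced slots of type $j$, summed over the rounds $t\le T_j$. Since $2\pi_j\le\frac13$, Lemma 5.2(ii) gives
$$\mathbb EU_j\ge T_j\big(n_j-2\pi_jn_j-2\pi_jq_j\mathbb EN_j\big)\ge\tfrac23T_jn_j-\tfrac12\mathbb EN_j .$$

Let $N_j^-$ and $N_j^0$ count the $j$-probes made by slots of earlier stages and of the stage of $j$, respectively. The later stages have at most $Dn_j\sum_{r\ge1}b^{-r}=n_j$ slots in total. Thus $N_j\le N_j^-+N_j^0+T_jn_j$, and
$$\mathbb E\big[U_j+\tfrac12N_j^-+\tfrac12N_j^0\big]\ge\frac{T_jn_j}6\ge\frac n{60q_j}.\tag{9}$$

*Step 3: adding the digits.* Each of the three counts in (9) is paid for.

- By definition, $\sum_j\beta\epsilon_jU_j\le\Lambda_1$.
- A slot of type $i<j$ that makes a $j$-probe is misplaced, and $\sum_{j>i}\epsilon_j\le\epsilon_i/3$. Hence $\sum_j\beta\epsilon_jN_j^-\le\Lambda_1/3$.
- By Lemma 5.2(i), a slot of the stage of $j$ on a cell of depth less than $j$ has $s_j\ne\sigma_j$ with conditional probability $\frac12$. Such plays include all those counted by $N_j^0$. Hence $\sum_j\beta\epsilon_j\mathbb EN_j^0\le\mathbb E\Lambda_2$.

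Multiply (9) by $\beta\epsilon_j$ and sum over $j$. As $\epsilon_j/q_j=1/(64A)$, this gives $\frac76\mathbb E\Lambda\ge J\beta n/(3840A)$, that is,
$$\mathbb E\Lambda\ge\frac{J\beta n}{4480A}.$$

*Step 4: the event $\Omega^c$.* The number of cells of type $j$ is binomial with mean $2n_j\ge40J$. Chernoff's inequality gives $\mathbb P(\Omega^c)\le Je^{-5J}$. Expression (8) is at most $\beta/64$, so $\Lambda\le8^J\beta n/(256A)$. As $J\ge2$,
$$\mathbb E\mathcal R_T\ge\mathbb E[\Lambda\mathbb 1_\Omega]\ge\frac{J\beta n}A\Big(\frac1{4480}-\frac{(8e^{-5})^2}{256}\Big)\ge\frac{J\beta n}{5000A}.$$
Since $\beta n\ge K/(46\sqrt D)$, this proves (7).

*Step 5: the parameters.* Let $L$ be the largest integer in $[1,\ell/6]$ with $(\ell/L)^L\le K^{1/4}$; the value $1$ qualifies. Let $D=2\lfloor\ell/(6L)\rfloor$. Then $\ell/6\le J\le\ell/3$ and $b\le\ell/L$. Hence $8^J\le AT$, and $10240J^4b^L\le127K^{11/12}\le K$ for large $K$. By (7), $\mathbb E\mathcal R_T\ge c(K/A)\sqrt{\ell L}$.

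If $L+1>\ell/6$, then $L\ge\ell/12$ and the claim follows. Otherwise $w=\ell/(L+1)\ge6$, and maximality of $L$ gives $(L+1)\log w>\frac14\log K$. Therefore
$$\sqrt w\le\frac w{\log w}<\frac{4\ell}{\log K}\le\Big(2+\frac\ell{\log K}\Big)^2,\qquad\text{so}\qquad 2L\ge L+1>\frac{\log K}{16\log(2+\ell/\log K)} .$$
The claim follows in this case too. ∎

### 5.4 A hard problem for MIN

The last construction shows that the barrier is needed. At every precision, the estimation errors point toward a new suboptimal plan.

**Proposition 5.6.** *Let $K\ge4$ and $\ell\ge14$. There is a problem with at most $K$ plans, satisfying (1) and $\Delta_\mu=\Delta$, on which MIN has*
$$\mathbb E\mathcal R_T\ge c\,\frac KA\min\{\ell,K\}.$$

*Proof.* Let $k$ be the largest power of two not exceeding $K$, and let $J=\min\{k-2,\lfloor\ell/7\rfloor\}\ge2$. Take distinct non-constant rows $h_0,\dots,h_J$ of the Sylvester–Hadamard matrix of order $k$. The plans are $P_j=(\mathbf 1+h_j)/2$ for $0\le j\le J$, together with $\mathbf 1-P_0$. All have size $k/2$, and $h_i\cdot S=\frac k2\mathbb 1\{S=P_i\}$ for every plan $S$ and every $i\ge1$.

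In this proof, $\epsilon_j=1024^{-j}$, $q_0=1$, and $q_j=2A\epsilon_j$ for $j\ge1$. Each round draws a single level $G\in\{0,\dots,J\}$ with $\mathbb P(G\ge j)=q_j$. The reward vector is $a+w_G$, where
$$a=\tfrac14\mathbf 1-\tfrac14\sum_{j=1}^J\epsilon_jh_j,\qquad w_g=\sum_{g<i\le J}\epsilon_iP_i\quad(g\ge1).$$
The vector $w_0$ is determined by $\mathbb Ew_G=\frac32\epsilon_1\mathbf 1$, and its entries lie in $[\epsilon_1,2\epsilon_1]$.

Thus $w_0\ge w_1\ge\dots\ge w_J=0$ and $w_g\le2\epsilon_{g+1}$ entrywise, which gives (1). Also $\mu-a$ is constant, so $\Delta_\mu=\Delta$. The margins are $\Delta(P_j)=k\epsilon_j/8$ for $j\ge1$.

Fix $2\le j\le J$, and let $\tau$ be the first round with level at least $j$. For $t\le\tau$, put
$$v_t=z_t-w_{j-1}\ge0,\qquad Y_t=\mathbf 1\cdot v_t\le k,\qquad\eta=k\epsilon_j/16 .$$
Consider the scores $(a+w_{j-1})\cdot(S-P_0)$. They equal $0$ for $P_0$ and $\mathbf 1-P_0$, equal $2\eta$ for $P_j$, and are at most $\eta$ for all other plans. Call a round $t\le\tau$ *spared* if $S_t\ne P_j$. Comparing $S_t$ with $P_j$, $P_0$ and $\mathbf 1-P_0$ shows that in a spared round $v_t\cdot S_t+\eta\ge\max\{2\eta,Y_t/2\}$. Hence
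$$Y_t\ge\eta\qquad\text{and}\qquad v_t\cdot S_t\ge Y_t/4 .$$

Define range $i$ as $[8k\epsilon_{i+1},8k\epsilon_i)$ for $0\le i\le j-2$, and range $j-1$ as $[\eta,8k\epsilon_{j-1})$. Take a spared round with $Y_t$ in range $i$. With conditional probability $q_i$ its level is at least $i$. In that case either $t=\tau$, or
$$Y_{t+1}\le\tfrac34Y_t+k\epsilon_{i+1}\mathbb 1\{i<j-1\}\le\tfrac78Y_t .$$
The sequence $Y_t$ is non-increasing, and the endpoints of each range have ratio at most $2^{17}<(8/7)^{89}$. This event therefore occurs at most $89$ times per range. The expected number of spared rounds is at most $89\sum_{i<j}1/q_i\le1/(5q_j)$.

Since $Tq_j\ge1$, one has $\mathbb E\min(\tau,T)\ge(1-e^{-1})/q_j$. Plan $P_j$ is thus played at least $0.4/q_j$ times in expectation, at a cost of at least $k/(40A)$. Summing over $2\le j\le J$ completes the proof. ∎

## 6 Discussion and perspectives

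The first contribution of this paper is the minimax regret under the GST assumptions. Let $\mathcal R^*$ be the minimax expected regret for the hardest family of plans on $K$ arms, and let $\vartheta=2+\log(AT)/\log K$. For $K\ge K_0$ and $6\le\log(AT)\le K^{1/6}$, Propositions 4.4, 4.5 and 5.5 give
$$\frac{c}{\sqrt{\vartheta\log\vartheta}}\cdot\frac KA\log(AT)\ \le\ \mathcal R^*\ \le\ \frac{C}{\sqrt\vartheta}\cdot\frac KA\log(AT).$$
In this range, the GST rate is optimal up to a constant exactly when $AT$ is bounded by a polynomial in $K$. Some limit on the horizon is unavoidable in the lower bound, since Proposition 4.4 bounds the regret independently of $T$.

A second contribution is that MIN is not optimal beyond polynomial horizons. At $AT=e^K$ its worst-case regret is of order $K^2/A$, whereas that of B-MIN is $O(K^{3/2}\sqrt{\log K}/A)$.

Several questions remain open. The two sides of the display differ by a factor of order $\sqrt{\log\vartheta}$. For the mean-related regret, Propositions 5.3 and 5.5 give the same dependence on $K$ and $AT$ but lose the factor $1/A$. Propositions 5.5 and 5.6 use dependent rewards, so independent arms or paths in a tree may allow better rates at long horizons. The supremum of $\mathcal R^*$ over all horizons is only located between the orders $K^{13/12}/A$ and $K^2\log^2K/A$. Finally, B-MIN is tuned from $A$ and $T$, which MIN does not need, and it is not known whether this knowledge is necessary.

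## References

J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1):31–45, 2014.

D. Baudry, R. Gautron, E. Kaufmann, and O.-A. Maillard. Optimal Thompson sampling strategies for support-aware CVaR bandits. In *ICML*, 2021.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.

D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634, 2020.

Y. Du, S. Wang, and L. Huang. Provably efficient risk-sensitive reinforcement learning: iterated CVaR and worst path. In *ICLR*, 2023.

D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: robustness of fast convergence. In *NIPS*, 2016.

N. Galichet, M. Sebag, and O. Teytaud. Exploration vs exploitation vs safety: risk-aware multi-armed bandits. In *ACML*, 2013. arXiv:1401.1123.

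R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In *STOC*, 2008.

B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. In *AISTATS*, 2015.

T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*. Kluwer, 1998.

K. Wang, N. Kallus, and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. In *ICML*, 2023.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

J. Zimmert, H. Luo, and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. In *ICML*, 2019.
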